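\documentclass[conference]{IEEEtran}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Existence of $I_\alpha$-Projections under Overlapping Marginal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projections for the $\alpha$-relative entropy $I_\alpha$ are known to exist on convex sets that are closed in $L^\alpha$. This paper extends that theorem to convex sets on product spaces that are defined through a family of possibly overlapping marginals, with closedness asked of the marginals only. The reference density is assumed to be a $C^2$ function of finitely many measurable features of each variable, and to be at finite divergence from the set. We prove that the projection exists if $(1-\alpha)m\le2$, where $m$ is the least weighted depth of a junction tree for the family, and $m=\infty$ if there is none. The case of one variable contains the known theorem. Over all measure spaces and features, the condition is also necessary, for every family and all feature dimensions. In particular, for $\alpha<1$, R\'enyi entropy on the unit cube has a maximizer for all feasible marginals if and only if the family is decomposable.
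\end{abstract}

\section{Introduction}

Minimizing relative entropy over a convex set is a standard way to select a probability measure from partial information. Csisz\'ar \cite{Csi} proved that a finite minimum is attained whenever the set is closed in total variation. A principal application is to joint distributions with prescribed marginals, and there it does not matter how the marginals overlap.

The $\alpha$-relative entropy $I_\alpha$ is the corresponding quantity for mismatched guessing and for cumulants of compressed lengths \cite{Sun}. Its minimization includes the maximization of R\'enyi entropy. Ashok Kumar and Sundaresan \cite[Th.~4]{KS11}, \cite[Th.~8]{KS15} showed that a minimizer, the $I_\alpha$-projection, exists on convex sets of densities that are closed in $L^\alpha$. Ashok Kumar and Sason \cite{KSa} proved a counterpart for R\'enyi divergence, and Karthik and Sundaresan \cite{KaS} showed that the two sets of hypotheses are equivalent.

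For $\alpha<1$ these theorems miss Csisz\'ar's application. Consider the density on the unit square that equals $n$ on the $n$ diagonal squares of side $1/n$. It has uniform marginals, yet it tends to $0$ in $L^\alpha$. So even the simplest marginal constraint is not closed in $L^\alpha$.

Our first purpose is to prove existence when only the marginals are assumed to form a closed set. We attach a number $m\in\{0,1,\dots,\infty\}$ to the family of constrained marginals and the numbers of features on which the reference density smoothly depends. Theorem~\ref{thm:main} gives a projection whenever the divergence is finite and $(1-\alpha)m\le2$. With a single variable, every reference is admissible and $m=0$, so the theorem of \cite{KS11}, \cite{KS15} is a special case.

Our second purpose is to show that this condition is exact in that generality (Theorem~\ref{thm:sharp}). The pattern of overlaps is decisive. For $N$ variables with one feature each, constraints on single variables give $m=N-1$, and constraints on consecutive pairs give $m=\lfloor (N-1)^2/4\rfloor$. Closing the chain into a cycle gives $m=\infty$. Existence can then fail for every $\alpha<1$, even when the reference is uniform.

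The closest earlier work on non-attainment is the following. Borwein and Lewis \cite{BL} studied singular parts of entropy optimizers under finitely many moment constraints. Terj\'ek and Gonz\'alez-S\'anchez \cite{TG} treated regularized transport between two marginals on compact spaces with a Lipschitz cost. They located the possible singular part and gave a sufficient condition for its absence. For disjoint marginals, our $m$ is the number that appears in Nenna and Pegon's bound on the convergence rate of entropic transport \cite{NP}, which builds on \cite{CPT}. Decomposable families go back to Vorob'ev \cite{Vor}, who characterized them by the extendability of all consistent marginals. Our question is different, because we always assume that an extension exists.

Section~\ref{sec:proj} gives the definitions and the existence theorem. Section~\ref{sec:sharp} proves the converse, using a lemma established in the Appendix. Section~\ref{sec:sum} is a summary.

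\section{$I_\alpha$-projection}
\label{sec:proj}

Let $V=\{1,\dots,N\}$, and let $(\mathbb X,\mu)$ be the product of $\sigma$-finite measure spaces $(\mathbb X_v,\mu_v)$, $v\in V$. For $C\subset V$, write $x_C=(x_v)_{v\in C}$, and let $p_C$ be the marginal of a function $p$, obtained by integrating out the other variables. A \emph{density} is a probability density.

Fix $\alpha>0$, $\alpha\ne1$, and put $\|p\|=(\int p^\alpha d\mu)^{1/\alpha}$. Fix a reference density $r\in L^\alpha(\mu)$ and set $c=r^{\alpha-1}$, with the convention $0\cdot\infty=0$. For a density $p\in L^\alpha(\mu)$,
\[
 I_\alpha(p,r)=\frac{\alpha}{1-\alpha}\log\frac{\Gamma(p)}{\|r\|^{\alpha-1}},
 \qquad \Gamma(p):=\frac{\int pc\,d\mu}{\|p\|}.
\]
An \emph{$I_\alpha$-projection} of $r$ on a set $\cE$ is a minimizer of $I_\alpha(\cdot,r)$ over $\cE$. It minimizes $\Gamma$ if $\alpha<1$, and maximizes $\Gamma$ if $\alpha>1$. We usually omit $d\mu$.

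Let $\cH$ be a family of nonempty subsets of $V$ whose union is $V$. The \emph{marginals} of $p$ are the tuple $(p_C)_{C\in\cH}$. Given a convex set $\cM$ of tuples $(f_C)_{C\in\cH}$ of densities, define
\begin{equation}\label{eq:E}
 \cE=\{\text{densities }p\in L^\alpha(\mu):(p_C)_{C\in\cH}\in\cM\}.
\end{equation}

\begin{definition}
The set $\cE$ has \emph{closed marginals} if the following holds. Whenever $p_n\in\cE$, $\sup_nI_\alpha(p_n,r)<\infty$, and $p_{n,C}\to f_C$ a.e.\ for every $C\in\cH$, we have $(f_C)\in\cM$.
\end{definition}

This holds when the marginals are prescribed, that is, when $\cM$ is a single point. It also holds when $\cM$ consists of all tuples lying between given integrable bounds.

\begin{definition}
Let $d=(d_v)_{v\in V}$ be nonnegative integers, $d(T)=\sum_{v\in T}d_v$, and $D=d(V)$. The reference is \emph{smooth of type $d$} if
\[
 r(x)=\Phi(\phi(x)),\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_N(x_N)),
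\]
for some measurable \emph{features} $\phi_v:\mathbb X_v\to\RR^{d_v}$ and some $C^2$ function $\Phi:\RR^D\to[0,\infty)$.
\end{definition}

Every $C^2$ reference on $\prod_v\RR^{d_v}$ is smooth of type $d$. A uniform reference is smooth of type $0$. If $N=1$, every reference is smooth of type $1$: take $\phi_1=\sqrt r$ and $\Phi(y)=y^2$.

A \emph{junction tree} is a tree whose nodes are the members of $\cH$, such that the members containing any given $v$ form a subtree. The family $\cH$ is \emph{decomposable} if it has a junction tree. In a rooted junction tree we number the nodes $C_0,\dots,C_e$, with root $C_0$, so that the parent $\bar\jmath$ of each $j\ge1$ precedes $j$. Let $S_j=C_j\cap C_{\bar\jmath}$ and $S_0=\emptyset$. Let $j(v)$ be the highest node containing $v$. Let $T_j$ be the set of those $v$ for which $j(v)$ is $j$ or a descendant of $j$. Members of $\cH$ in the subtree at $j$ are contained in $T_j\cup S_j$, and all other members are disjoint from $T_j$.

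\begin{definition}
For decomposable $\cH$, let
\[
 m=m(\cH,d):=\min\sum_{j\ge1}d(T_j)
 =\min\sum_{v}d_v\,\mathrm{depth}(j(v)),
\]
where the minimum is over rooted junction trees and the root has depth $0$. Otherwise let $m=\infty$.
\end{definition}

If $\cH$ consists of the singletons, a star is optimal and $m=D-\max_vd_v$. If $\cH$ consists of the pairs $\{v,v+1\}$ and all $d_v=1$, the only junction tree is a path. Rooting it at $\{k,k+1\}$ gives $\binom k2+\binom{N-k}2$, so $m=\lfloor(N-1)^2/4\rfloor$.

We begin with a compactness lemma.

\begin{lemma}\label{lem:compact}
Let $p_n\in L^\alpha(\mu)$ be densities with $\sup_nI_\alpha(p_n,r)<\infty$. Then $\|p_n\|$ is bounded. If also $p_n\to q$ a.e., then $p_n\to q$ in $L^\alpha(\mu)$ when $\alpha<1$, and weakly in $L^\alpha(\mu)$ when $\alpha>1$.
\end{lemma}

\begin{IEEEproof}
Let $\alpha<1$, so that $\Gamma(p_n)\le\kappa_1<\infty$. For any $p\ge0$ and measurable $F$, H\"older's inequality gives
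\begin{equation}\label{eq:holder}
 \int_Fp^\alpha\le\Big(\int pc\Big)^\alpha\Big(\int_Fr^\alpha\Big)^{1-\alpha}.
\end{equation}
Choose $F$ with $\mu(F^c)<\infty$ and $\kappa_1^\alpha(\int_Fr^\alpha)^{1-\alpha}\le1/2$. Then $\|p_n\|^\alpha\le2\int_{F^c}p_n^\alpha\le2\mu(F^c)^{1-\alpha}$. Hence $\int p_nc$ is bounded too. By (\ref{eq:holder}), the functions $p_n^\alpha$ are uniformly integrable and uniformly small in integral outside sets of finite measure. Vitali's theorem now gives the convergence.

Let $\alpha>1$, so that $\Gamma(p_n)\ge\kappa_1>0$. For $t>0$,
\[
 \kappa_1\|p_n\|\le t+\|p_n\|\Big(\int_{\{c>t\}}r^\alpha\Big)^{1-1/\alpha}.
\]
Taking $t$ large bounds $\|p_n\|$. A bounded sequence in $L^\alpha$ that converges a.e.\ converges weakly to the same limit.
\end{IEEEproof}

The next lemma is the main step. It says that a density which nearly minimizes $\int sc$ for its marginals can be spread over a set of measure at least of order $\ell^m$, at a cost of order $\ell^2$, without changing any marginal.

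\begin{lemma}\label{lem:spread}
Let $\cH$ be decomposable and let $r$ be smooth of type $d$. Fix a closed coordinate cube $B\subset\{\Phi>0\}$, a product $F=\prod_vF_v$ of sets of finite measure, and $\Lambda<\infty$. There is a constant $K$ with the following property. Let $s$ be a density carried by $\{\phi\in B\}$ such that
\begin{equation}\label{eq:tight}
 \sum_v\int_{F_v^c}s_{\{v\}}+\sum_{C\in\cH}\int_{\{s_C>\Lambda\}}s_C\le\frac14.
\end{equation}
Put $\gamma(s)=\int sc-\inf\int s'c$, the infimum being over densities $s'$ with the marginals of $s$. Then for each $\ell\in(0,1]$ there is a density $\tilde s$ with the marginals of $s$ such that
\begin{gather}
 \int(\tilde s-s)c\le K(\ell^2+\gamma(s)),\label{eq:cost}\\
 \int_F\min\{\tilde s,K\ell^{-m}\}\ge\frac12.\label{eq:flat}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Fix a rooted junction tree that attains $m$. On $B$, the function $\hat c=\Phi^{\alpha-1}$ has an $M$-Lipschitz gradient for some $M$. For $\phi(x)\in B$ define
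\[
 \xi(x)=\nabla\hat c(\phi(x)),\qquad \zeta(x)=(M+1)\phi(x)-\xi(x).
\]
For $y\in\RR^D$, let $y_T$ be $y$ with the blocks outside $T$ set to zero. For $j\ge1$, let the \emph{label} $b_j(x)$ be the cell containing $\zeta(x)_{T_j}$ in a grid of mesh $\ell$. Since $\zeta$ is bounded, $b_j$ takes $L_j\le K_1\ell^{-d(T_j)}$ values. Here and below, constants do not depend on $s$ or $\ell$. Let $b_0$ be constant and $L_0=1$. Write $s^{j,b}=s\,1\{b_j=b\}$.

\emph{Construction.} Draw $X^0$ from $s$. Given $X^0,\dots,X^{j-1}$, put $b=b_j(X^{\bar\jmath})$ and $X^j_{S_j}=X^{\bar\jmath}_{S_j}$. Draw the other coordinates of $X^j$ from the density
\[
 s^{j,b}(X^{\bar\jmath}_{S_j},\cdot)\big/s^{j,b}_{S_j}(X^{\bar\jmath}_{S_j}).
\]
By induction, the denominator is a.s.\ positive and finite, and $X^j$ has density $s$. Moreover, $X^{\bar\jmath}$ and $X^j$ are conditionally i.i.d.\ given their common $S_j$-coordinates and common label $b_j$. In particular they are exchangeable.

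Define $\tilde X_v=X_v^{j(v)}$. The junction property gives $\tilde X_{C_j}=X^j_{C_j}$, so $\tilde X$ has the marginals of $s$. The sets $C_j\setminus S_j$ partition $V$. Given $X^0,\dots,X^{j-1}$, the block $\tilde X_{C_j\setminus S_j}$ has the conditional density
\begin{equation}\label{eq:kernel}
 k_j=s^{j,b}_{C_j}(\tilde X_{S_j},\cdot)\big/s^{j,b}_{S_j}(\tilde X_{S_j}).
\end{equation}
Hence $\tilde X$ has a density, which we take as $\tilde s$.

\emph{Proof of (\ref{eq:cost}).} Write $Y^j=\phi(X^j)$, $\xi^j=\xi(X^j)$, and
\[
 \Delta_j=(Y^j-Y^{\bar\jmath})_{T_j},\qquad \Xi_j=(\xi^j-\xi^{\bar\jmath})_{T_j}.
\]
Equality of the labels and exchangeability give, respectively,
\begin{equation}\label{eq:two}
 |(M+1)\Delta_j-\Xi_j|\le\sqrt D\,\ell,\quad
 \EE[(\xi^j+\xi^{\bar\jmath})\cdot\Delta_j]=0.
\end{equation}
Consider the point that agrees with $X^j$ on $T_j$ and with $X^{\bar\jmath}$ elsewhere. It has a density, because $X^j_{T_j}$ has a conditional density given $X^{\bar\jmath}$. On each member of $\cH$ it coincides with $X^j$ or with $X^{\bar\jmath}$, so it has the marginals of $s$. Its feature vector is $Y^{\bar\jmath}+\Delta_j\in B$. By Taylor's formula and (\ref{eq:two}),
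\begin{align*}
 -\gamma(s)&\le\EE[\xi^{\bar\jmath}\cdot\Delta_j]+\tfrac M2\EE|\Delta_j|^2\\
 &=-\tfrac12\EE[\Xi_j\cdot\Delta_j]+\tfrac M2\EE|\Delta_j|^2\\
 &\le-\tfrac12\EE|\Delta_j|^2+\tfrac12\sqrt D\,\ell\,\EE|\Delta_j|\\
 &\le-\tfrac14\EE|\Delta_j|^2+\tfrac14D\ell^2.
\end{align*}
Using (\ref{eq:two}) once more, we obtain
\begin{equation}\label{eq:small}
 \EE|\Delta_j|^2+\EE|\Xi_j|^2\le K_2(\ell^2+\gamma(s)).
\end{equation}
Telescoping along the path from the root to each $j(v)$ gives $\phi(\tilde X)-Y^0=\sum_{j\ge1}\Delta_j$. Taylor's formula and (\ref{eq:two}) therefore bound $\int(\tilde s-s)c$ by
\[
 \sum_{j\ge1}\EE\Big[\Big(\xi^0-\frac{\xi^j+\xi^{\bar\jmath}}2\Big)_{T_j}\!\cdot\Delta_j\Big]
 +\frac M2\EE\Big|\sum_{j\ge1}\Delta_j\Big|^2.
\]
Since $T_j\subset T_i$ for every ancestor $i$ of $j$, the first factor in each inner product has length at most $\sum_{i\ge1}|\Xi_i|$. Now (\ref{eq:cost}) follows from (\ref{eq:small}) and the Cauchy--Schwarz inequality.

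\emph{Proof of (\ref{eq:flat}).} Let $\tau>0$. Summing over the $L_j$ labels shows that the event
\[
 \big\{\tilde X\in F,\ s^{j,b}_{S_j}(\tilde X_{S_j})<\tau/L_j\big\},\qquad b=b_j(X^j),
\]
has probability at most $\tau\prod_{v\in S_j}\mu_v(F_v)$. Fix $\tau$ so that these bounds sum to at most $1/4$. By (\ref{eq:tight}) and (\ref{eq:kernel}), the event
\[
 \Omega=\{\tilde X\in F,\ k_j(\tilde X_{C_j\setminus S_j})\le\Lambda L_j/\tau\text{ for all }j\}
\]
has probability at least $1/2$. For measurable $\psi\ge0$, conditioning successively for $j=e,\dots,0$ gives
\[
 \EE[\psi(\tilde X)1_\Omega]\le\prod_j\frac{\Lambda L_j}{\tau}\int_F\psi\le K\ell^{-m}\int_F\psi.
\]
So the law of $\tilde X$ restricted to $\Omega$ has mass at least $1/2$, and its Radon--Nikodym derivative is at most $1_F\min\{\tilde s,K\ell^{-m}\}$.
\end{IEEEproof}

We can now state the existence theorem.

\begin{thm}\label{thm:main}
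Let $r$ be smooth of type $d$. Let $\cE$ be given by (\ref{eq:E}) with $\cM$ convex. Suppose that $\cE$ has closed marginals and that $I_\alpha(p,r)<\infty$ for some $p\in\cE$. If
\begin{equation}\label{eq:cond}
 (1-\alpha)\,m(\cH,d)\le2,
\end{equation}
then $r$ has a unique $I_\alpha$-projection on $\cE$. For $\alpha>1$, condition (\ref{eq:cond}) holds for every $\cH$, and smoothness is not needed.
\end{thm}

\begin{remark}
Take $N=1$ and $\cM=\cE$, with $\cE$ convex and closed in $L^\alpha(\mu)$. Then $\cE$ has closed marginals by Lemma~\ref{lem:compact}; for $\alpha>1$, recall that closed convex sets are weakly closed. Every reference is smooth and $m=0$. Thus Theorem~\ref{thm:main} contains \cite[Th.~4]{KS11} and \cite[Th.~8]{KS15}.
\end{remark}

\begin{remark}
Lemma~\ref{lem:spread} adapts several known devices. The variable $\zeta$ is Minty's parametrization, used in optimal transport in \cite{MPW}, \cite{CPT}. Quantizing a plan so that the first-order cost cancels appears in \cite{EN}. Conditionally independent gluing along a tree is used in \cite{Vor} and in work on Sidorenko's conjecture \cite{CKLL}. Here these are combined, with one quantized Minty label on each edge of the tree.
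\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By \emph{averaging} a sequence we mean replacing its $n$th term by a finite convex combination of terms of index at least $n$. By Koml\'os's theorem \cite{Kom}, an $L^1$-bounded sequence can be averaged so as to converge a.e. Averaging preserves a.e.\ limits.

Let $\kappa\in(0,\infty)$ be the optimal value of $\Gamma$ on $\cE$, and choose $p_n\in\cE$ of finite divergence with $\Gamma(p_n)\to\kappa$. Averaging preserves this property, by Minkowski's inequality (reversed when $\alpha<1$). We may therefore assume that $p_n\to q$ and $p_{n,C}\to f_C$ a.e.\ for all $C\in\cH$. Then $(f_C)\in\cM$. In particular each $f_C$ is a density, so $p_{n,C}\to f_C$ in $L^1$ by Scheff\'e's lemma.

Fatou's lemma gives $\int q\le1$, and it suffices to prove that $\int q=1$. Indeed, $p_n\to q$ in $L^1$ in that case, so $q$ has marginals $(f_C)$. Lemma~\ref{lem:compact} then shows that $q\in\cE$. It also gives $\Gamma(q)=\kappa$, using Fatou's lemma if $\alpha<1$ and weak lower semicontinuity of the norm if $\alpha>1$. For uniqueness, Minkowski's inequality is strict for distinct densities, so the midpoint of two distinct optimizers would be strictly better.

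(a) Let $\alpha<1$, and suppose that $\int q<1$.

\emph{Locating the lost mass.} The functions $(p_n-q)_+$ tend to $0$ a.e.\ and have mass at least $1-\int q$. The laws of $\phi$ under $p_n$ are tight, because the marginals converge in $L^1$. Also $\int p_nc$ is bounded. Hence all but an arbitrarily small part of these laws lies in a fixed compact subset of $\{\Phi>0\}$. Cover that subset by finitely many closed coordinate cubes in $\{\Phi>0\}$. For one such cube $B$, along a subsequence,
\[
 s_n:=(p_n-q)_+1\{\phi\in B\}
\]
has mass $a_n\in[\epsilon,1]$, where $\epsilon>0$ is fixed. By Lemma~\ref{lem:compact},
\[
 \kappa\|q\|=\lim\int p_nc\ge\epsilon\min_B\Phi^{\alpha-1}>0.
\]

\emph{An exchange inequality.} Let $t_n\ge0$ have the marginals of $s_n$, and let $0\le h\le\liminf t_n$. Each $t_n$ is carried by the product set $\{\phi\in B\}$, on which $c$ is bounded. So $L=\liminf\int(t_n-s_n)c$ is finite.

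For $0<\lambda\le1$, the function $p_n+\lambda(t_n-s_n)$ is a density with the marginals of $p_n$. It lies in $L^\alpha$ by (\ref{eq:holder}), hence in $\cE$. Its $\Gamma$-value is thus at least $\kappa$, and Fatou's lemma gives
\[
 \kappa\|q+\lambda h\|\le\kappa\|q\|+\lambda L.
\]
Raise both sides to the power $\alpha$, subtract $\kappa^\alpha\|q\|^\alpha$, divide by $\lambda$, and let $\lambda\downarrow0$. Monotone convergence yields
\begin{equation}\label{eq:exchange}
 \kappa\|q\|^{1-\alpha}\int hq^{\alpha-1}\le\liminf_n\int(t_n-s_n)c.
\end{equation}
The same argument applies after $(p_n,s_n,t_n)$ is averaged with common weights, and $q$ is then unchanged.

\emph{Spreading the lost mass.} Put $\bar s_n=s_n/a_n$. Apply (\ref{eq:exchange}) with $h=0$ and with $t_n/a_n$ within $1/n$ of the infimum that defines $\gamma(\bar s_n)$. This shows that $\gamma(\bar s_n)\to0$. Since $\bar s_{n,C}\le p_{n,C}/\epsilon$ and $p_{n,C}$ converges in $L^1$, a single choice of $F$ and $\Lambda$ gives (\ref{eq:tight}) for all $\bar s_n$. By (\ref{eq:cond}), $\cH$ is decomposable.

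Fix $\ell\in(0,1]$, and let $\tilde s_n$ be the density that Lemma~\ref{lem:spread} gives for $\bar s_n$. Put
\[
 t_n=a_n\tilde s_n,\qquad h_n=a_n1_F\min\{\tilde s_n,K\ell^{-m}\}\le t_n.
\]
Average $(p_n,s_n,t_n,h_n)$ so that $h_n\to h$ a.e. Then $h\le K\ell^{-m}$, and $\int h\ge\epsilon/2$ by (\ref{eq:flat}) and dominated convergence. By (\ref{eq:cost}) and (\ref{eq:exchange}),
\[
 \int hq^{\alpha-1}\le K'\ell^2,
\]
where $K'>0$ does not depend on $\ell$. By Markov's inequality, $h$ has mass at least $\epsilon/4$ on $\{q^{\alpha-1}\le4K'\ell^2/\epsilon\}$. This set therefore has measure at least $\epsilon\ell^m/(4K)$. As $\ell$ was arbitrary, there is $\delta>0$ such that
\[
 \mu\{q\ge y\}\ge\delta\,y^{-(1-\alpha)m/2}\quad\text{for all large }y.
\]
By (\ref{eq:cond}), the right side is not integrable at infinity. Thus $\int q=\infty$, a contradiction.

(b) Let $\alpha>1$ and $\eta>0$. Since the marginals converge in $L^1$, there is a product set $F$ of finite measure with $\int_Fp_n\ge1-\eta$ for all $n$. Weak convergence gives $\int_Fq\ge1-\eta$. Hence $\int q=1$.
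\end{IEEEproof}

\section{Sharpness of the condition}
\label{sec:sharp}

We now show that (\ref{eq:cond}) cannot be relaxed for any $\cH$ and $d$.

\begin{thm}\label{thm:sharp}
Suppose that $(1-\alpha)m(\cH,d)>2$. Let $\mathbb X=[0,1]^N$ with Lebesgue measure. There exist a reference $r$, smooth of type $d$, and densities $(f_C)_{C\in\cH}$, all bounded and bounded away from zero, such that the set $\cE$ of densities with these marginals is nonempty and $r$ has no $I_\alpha$-projection on $\cE$. If $\cH$ is not decomposable, one can take $r=1$.
\end{thm}

The examples come from quadratic forms. Consider a finite index set $A$ in which each index $a$ is \emph{attached} to a nonempty subset $S(a)$ of some member of $\cH$. Put $J(C)=\{a:S(a)\subset C\}$. For each $v$, at most $d_v$ of the indices attached to $\{v\}$ are declared \emph{visible}. All other indices are \emph{hidden}.

A quadratic form in $z\in\RR^A$ is \emph{local} if it is a sum of forms in the vectors $z_{J(C)}$, $C\in\cH$. An \emph{obstruction} is a positive semidefinite form $G_0$ such that

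1) $G_0$ is the sum of a local form and a form in the visible coordinates;

2) $\ker G_0$ projects onto $\RR^{J(C)}$ for every $C\in\cH$.

\begin{lemma}\label{lem:form}
If $\cH$ is decomposable, there is an obstruction of rank $m(\cH,d)$. Otherwise there are obstructions of arbitrarily large rank with no visible indices.
\end{lemma}

The lemma is proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
Necessarily $\alpha<1$. Put $\beta=1/(1-\alpha)$ and take an obstruction $G_0$ of rank $k>2\beta$.

\emph{The space.} Identify the circle $\RR/\mathbb Z$ with $[-\frac12,\frac12)$. Let $\mathbb X_v$ be a torus with Haar probability measure, having one coordinate $x_{v,a}$ for each $a$ with $v\in S(a)$, and one spare coordinate. As a measure space it is isomorphic to $[0,1]$, so we may work with these tori. Define
\[
 z_a=\sum_{v\in S(a)}x_{v,a}\pmod 1,
\]
and let $u$ be the spare coordinate of $\mathbb X_1$. Under $\mu$, the pair $(z,u)$ is uniform.

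We lift measures in $(z,u)$ to $\mathbb X$ by making $x$ conditionally uniform given $(z,u)$. Any proper subfamily of $(x_{v,a})_{v\in S(a)}$ is then conditionally uniform, independently over $a$. Consequently the $C$-marginal of a lift is determined by the law of $z_{J(C)}$, together with $u$ if $1\in C$. When this law has a density, that density, read as a function of $x_C$, is the density of the $C$-marginal.

\emph{The reference.} Let $\phi_v$ list the visible coordinates attached to $\{v\}$, padded with zeros. Write $G_0=Q(z)+Q'(\phi)$ with $Q$ local. Choose $c_0$ so that $c_0+Q'\ge1$ on $[-\frac12,\frac12]^D$, and let $r$ be proportional to $(c_0+Q'(\phi))^{-\beta}$. This function of $\phi$ extends smoothly from the cube to a positive function on $\RR^D$, so $r$ is smooth of type $d$. It equals $1$ if no index is visible. A constant factor in $c$ does not affect minimizers of $\Gamma$, so we take $c=c_0+Q'(\phi)$.

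For an arc $I$ of length $\eta$ and a constant $M>0$, put
\[
 G=G_0(z)+M1\{u\notin I\},\quad g=G^{-\beta},\quad w=c-G.
\]
The function $w$ is a sum of bounded functions of the $x_C$, $C\in\cH$. So its integral against a measure depends only on the marginals.

The function $g$ is bounded away from zero, and its marginals are bounded. To check the latter, write $G_0(z)=|Wz|^2$, where $W$ has $k$ rows. By property 2), the columns of $W$ outside $J(C)$ span $\RR^k$. Integrating over $k$ coordinates with independent columns gives a uniform bound, because $|y|^{-2\beta}$ is locally integrable on $\RR^k$.

Fix $M$ so that $w\le-1$ when $u\notin I$. The contribution of $\{u\in I\}$ to $\int gw$ is $O(\eta)$. We can therefore fix $\eta$ so small that $\int gw<0$.

\emph{The marginals.} Take a continuous probability density on the subspace $\ker G_0$, with compact support in $(-\frac12,\frac12)^A$. Let $\sigma$ be the lift of the law under which $z$ has this distribution and $u$ is independent and uniform on $I$. By property 2), each $z_{J(C)}$ has a continuous compactly supported density under $\sigma$.

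Since $G=0$ a.e.\ for $\sigma$, we have $\int w\,d\sigma=\int c\,d\sigma>0$. Choose $t>0$ with
\[
 \int gw+t\int w\,d\sigma=0.
\]
Let $Z=\int g+t$, and let $(f_C)$ be the marginals of $(g\mu+t\sigma)/Z$. They are bounded and bounded away from zero.

Every $p\in\cE$ satisfies $\int pw=0$. By H\"older's inequality,
\begin{equation}\label{eq:strict}
 \int pc=\int pG=\int pg^{\alpha-1}>\|p\|\,\|g\|^{\alpha-1}.
\end{equation}
The inequality is strict because equality would make $p$ proportional to $g$, whereas $\int gw<0$.

\emph{Approaching the bound.} Convolve the law of $z$ under $\sigma$ with a mollifier of radius $\varepsilon$, and call the resulting lifted density $\sigma^\varepsilon$. The marginals of $\nu=\sigma-\sigma^\varepsilon\mu$ have densities that tend to $0$ uniformly. Hence so does the function
\[
 e^\varepsilon=\sum_{\emptyset\ne\mathcal I\subset\cH}(-1)^{|\mathcal I|+1}\nu_{\bigcap\mathcal I}.
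\]
For $C\in\cH$, the $C$-marginal of $e^\varepsilon$ is $\nu_C$. Indeed, in that marginal the terms for $\mathcal I$ and $\mathcal I\cup\{C\}$ cancel whenever $C\notin\mathcal I\ne\emptyset$. Thus
\[
 p^\varepsilon=(g+t\sigma^\varepsilon+te^\varepsilon)/Z
\]
has marginals $(f_C)$, and $p^\varepsilon\ge(1-o(1))g/Z$. So $p^\varepsilon\in\cE$ for small $\varepsilon$, and $\liminf\|p^\varepsilon\|\ge\|g\|/Z$. Finally $\int\sigma^\varepsilon G=O(\varepsilon^2)$, which gives
\[
 \int p^\varepsilon c=\int p^\varepsilon G\to\|g\|^\alpha/Z.
\]
Together with (\ref{eq:strict}), this shows that $\inf_\cE\Gamma=\|g\|^{\alpha-1}$ and that the infimum is not attained.
\end{IEEEproof}

On the unit cube, $I_\alpha(p,1)=-H_\alpha(p)$, where $H_\alpha(p)=\frac1{1-\alpha}\log\int p^\alpha$ is the R\'enyi entropy. Taking $d=0$ in the two theorems gives the following.

\begin{corollary}
Fix $\alpha\in(0,1)$. The family $\cH$ is decomposable if and only if, for every density on $[0,1]^N$, $H_\alpha$ attains its maximum among the densities with the same marginals on $\cH$.
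\end{corollary}

For example, the three pairwise marginals of a density on $[0,1]^3$ need not admit a R\'enyi entropy maximizer, however close $\alpha<1$ is to $1$.

\section{Summary}
\label{sec:sum}

We extended the existence theorem for $I_\alpha$-projections from convex sets closed in $L^\alpha$ to convex sets of the form (\ref{eq:E}) with closed marginals. For references that are smooth of type $d$ and at finite divergence, existence holds on all such sets, over all $\sigma$-finite product spaces, exactly when $(1-\alpha)m(\cH,d)\le2$. The counterexamples use coordinates on which the reference does not depend. In the narrower setting where $\mathbb X_v=\RR^{d_v}$ carries Lebesgue measure and $\phi_v$ is the identity, the condition remains sufficient, but we have not determined whether it is necessary for every decomposable family.

\appendices
\section{Proof of Lemma \ref{lem:form}}

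(a) Suppose that $\cH$ is not decomposable. Join two elements of $V$ when some member of $\cH$ contains both. By \cite{BFMY}, a junction tree exists if this graph has no chordless cycle of length at least $4$ and each of its cliques lies in a member of $\cH$. So one of these conditions fails. Relabel the offending cycle or clique as $1,\dots,k$, and attach one hidden coordinate $z_v$ to each of its vertices.

For a chordless cycle, take
\[
 G_0=\sum_{v=1}^{k-1}(z_{v+1}-z_v)^2-\frac{(z_k-z_1)^2}{k-1}.
\]
(Semidefinite forms on cycles are classical; see \cite{AHMR}.) This form is local and nonzero. By the Cauchy--Schwarz inequality it is positive semidefinite, and its kernel consists of the arithmetic progressions. The kernel projects onto any two coordinates, and a member of $\cH$ contains at most two vertices of the cycle.

For a clique that lies in no member of $\cH$, take $G_0=(z_1+\dots+z_k)^2$. It is local, and its kernel projects onto every proper subset of the coordinates.

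In either case, sums of copies of $G_0$ in disjoint sets of coordinates are obstructions of arbitrarily large rank.

(b) Suppose that $\cH$ is decomposable. Among the rooted junction trees that attain $m$, choose one with the least sum of node depths. We use the following rule. If an edge joins $C$ to $C'$, and $C''\supset C\cap C'$ is a node on the side of $C'$, then replacing that edge by one from $C$ to $C''$ gives another junction tree.

For each $j\ge1$, the highest node containing $S_j$ is $\bar\jmath$. Otherwise the rule would let us attach $j$ to its grandparent, which enlarges no $T_i$ and reduces the sum of depths.

Attach $d_v$ visible indices to each $\{v\}$. For each $j\ge1$, attach to $S_j$ a new set $U_j$ of $d(T_j)$ hidden indices. We allow $S_j=\emptyset$ until the last step. There are $m$ hidden indices in all.

Write $J_j=J(C_j)$, $A_0=J_0$, and $A_j=J_j\setminus J_{\bar\jmath}$. An index $a$ belongs to $A_j$ exactly when $j$ is the highest node containing $S(a)$. So $A_j$ consists of the visible indices of those $v$ with $j(v)=j$, together with the sets $U_{j'}$ for the children $j'$ of $j$. Hence $|A_j|=d(T_j)=|U_j|$ for $j\ge1$.

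\emph{Step 1: If $i$ is the parent of $j$, then}
\begin{equation}\label{eq:count}
 |J_i\setminus J_j|\ge|U_j|.
\end{equation}
If $S_i\not\subset C_j$, then $i\ne0$ and $U_i\subset J_i\setminus J_j$. Since $|U_i|\ge|U_j|$, we are done.

If $S_i\subset C_j$, modify the tree as follows. Put $j$ in the place of $i$, and make $i$ a child of $j$. Transfer to $j$ every other child $j'$ of $i$ with $S_{j'}\subset C_j$. All other nodes keep their parents. By the rule above, this is a rooted junction tree. Its sets $T'$ are the old ones, except that $T_j'=T_i$ and
\[
 T_i'=(C_i\setminus C_j)\cup\bigcup_{j'}T_{j'},
\]
where $j'$ runs over the children that stay with $i$. Minimality gives $d(T_i')\ge d(T_j)$. The visible indices of $C_i\setminus C_j$ and the sets $U_{j'}$ for these children all lie in $J_i\setminus J_j$. They number $d(T_i')$, which proves (\ref{eq:count}).

\emph{Step 2: Disjoint paths.} Call two indices adjacent if some $J_j$ contains both. A \emph{path} will mean a sequence of distinct, successively adjacent indices whose last term is visible and whose other terms are hidden.

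Fix bijections $U_j\to A_j$ for $j\ge1$. Both sets lie in $J_j$, so every hidden index has an adjacent successor. Following successors from the elements of $A_j$ gives disjoint paths, which we call \emph{descending}.

We claim that for every $j$ there are disjoint paths, one starting at each element of $J_j$, such that those starting in $A_j$ are descending. This holds at the root, since $J_0=A_0$. Suppose it holds at the parent $i$ of $j$. Note that $U_j\subset A_i\cap J_j$, and modify the paths for $i$ as follows.

1) Keep the paths starting in $(J_i\cap J_j)\setminus U_j$.

2) Delete the first term of each path starting in $U_j$. This leaves the descending paths from $A_j$.

3) Prefix each element of $U_j$ to a different path starting in $J_i\setminus J_j$, and discard the unused paths from that set.

The third operation is possible by (\ref{eq:count}), because all elements of $J_i$ are mutually adjacent. The claim follows.

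\emph{Step 3: The form.} We pass from disjoint paths to generic linear independence, in the spirit of \cite{Lin}. Let $\Theta$ be the symmetric matrix of a positive definite local form, and put
\[
 \mathcal L(\Theta)=\{z:(\Theta z)_a=0\text{ for all hidden }a\}.
\]
This subspace has codimension $m$. It is the graph of a linear map from the visible to the hidden coordinates, with entries rational in $\Theta$.

For a given $j$, let $\Theta$ be the identity plus $\frac13$ times the adjacency matrix of the union of the paths from Step 2. It is local, and it is positive definite by diagonal dominance. Prescribe $z$ arbitrarily on $J_j$, and set $z=0$ off the paths. The equations $(\Theta z)_a=0$ can then be solved successively along each path, since the last term imposes no equation. Thus $\mathcal L(\Theta)$ projects onto $\RR^{J_j}$.

This surjectivity is witnessed by a minor that is a nonzero rational function on the vector space of local matrices. Finitely many such functions are simultaneously nonzero somewhere in the open set of positive definite local matrices. So a single $\Theta$ works for all $j$. For this $\Theta$, define
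\[
 G_0(z)=z^T\Theta z-\min_{z'}z'^T\Theta z',
\]
where $z'$ runs over vectors with the same visible coordinates as $z$. The minimum is a quadratic form in those coordinates. The form $G_0$ is positive semidefinite with kernel $\mathcal L(\Theta)$, so it has rank $m$ and satisfies both properties of an obstruction.

Finally, let $O$ be the set of indices attached to $\emptyset$. It is contained in every $J_j$. Since $\mathcal L(\Theta)$ projects onto each $\RR^{J_j}$, its intersection with $\{z_O=0\}$ has codimension $m$ in $\{z_O=0\}$ and projects onto each $\RR^{J_j\setminus O}$. The restriction of $G_0$ to $\{z_O=0\}$ is the required obstruction. \hfill\IEEEQEDclosed

\end{document}
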